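# The Price of Stability in Sparse Vector AutoRegressive Moving Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Vector AutoRegressive Moving Average (VARMA) process can have many equivalent representations, and sparse identification selects one by minimizing a penalty. The process is assumed to be stable and invertible, but the selected representation is not required to be. We ask how much sparsity is lost when it is, and determine the worst case. For fixed lag orders and in any dimension, stability raises the number of nonzero coefficients from $S$ to at most $O(S^2)$, and the $\ell_1$-norm from $M$ to at most $O(M+M^{3/2})$. Both exponents are optimal. We construct $d$-dimensional processes, arbitrarily close to white noise, that have a VARMA(1,1) representation with boundedly many coefficients per equation, while every stable representation of any order has $\Omega(d^2)$ coefficients. The loss begins at a sharp threshold, an $\ell_1$-norm of two per equation. It also survives approximation: on these processes an unconstrained sparse fit forecasts at the rate $\log(dT)/T$, whereas sparse invertible fits with bounded moving average filters cannot beat $T^{-\epsilon}$.

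## 1 Introduction

Two things are commonly asked of a large time series model. It should be sparse, so that it can be estimated and interpreted, and it should be stable, so that its recursions can be run. This paper shows that for VARMA models the two requirements can conflict, even when the process is known exactly, and finds the worst-case size of the conflict.

A $d$-dimensional $\mathrm{VARMA}(p,q)$ model with lag operator $L$ and white noise $a_t$ is
$$
\Phi(L)y_t=\Theta(L)a_t,\qquad \Phi(z)=I-\sum_{\ell=1}^p\Phi_\ell z^\ell,\qquad \Theta(z)=I+\sum_{\ell=1}^q\Theta_\ell z^\ell. \tag{1.1}
$$
It is *stable* if $\det\Phi$ has no zero in $|z|\le1$, and *invertible* if the same holds for $\det\Theta$. The process then determines the filter $\Pi=\Theta^{-1}\Phi$, but not its two factors. Classical identification removes the ambiguity through canonical forms [6, 10]. Wilms, Basu, Bien and Matteson [22] instead minimize a convex penalty over all solutions of $\Phi=\Theta\Pi$, and bound their estimation error in terms of the $\ell_1$-norm of the minimizer.

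Their feasible set is affine because it does not impose stability. It contains pairs in which $\Phi$ and $\Theta$ share an explosive factor that cancels in $\Pi$. Can such a pair be much sparser than every stable one?

Several lines of work come close to this question. Stability can be enforced by reparameterization [1, 18, 19], and has been combined with sparsity for univariate ARMA and for VAR models [11, 16]. These papers do not compare the constrained and unconstrained optima within an equivalence class. Minimum Euclidean norm solutions of singular prediction equations are known to have stable extraneous roots [5, 14]. Cheng, Ross and Seco [3] show that scalar $\ell_r$-optimal approximants, $1<r<\infty$, can acquire zeros in the unit disc when $r\ne2$. In signal processing, pole–zero cancellation is used to implement long scalar filters with few coefficients [21], a saving that comes from the length of the lag. We know of no previous bound on the sparsity lost through stability as the dimension grows. Our contributions are as follows.

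**I. The worst-case price of stability.** We prove the dimension-free upper bounds $O(S^2)$ and $O(M+M^{3/2})$ (Proposition 3.1). We match both exponents with examples in which additional lags do not help (Proposition 3.2). In these examples the lasso, elastic net and hierarchical lag targets of [22] are explosive for every choice of $p,q\ge1$.

**II. A sharp threshold.** A representation whose equations all have $\ell_1$-norm below two is automatically stable. For any bound above two, stability can multiply the norm by $d^{1/2-o(1)}$, and the exponent $1/2$ is the largest possible (Proposition 3.3).

**III. A separation in forecast accuracy.** Sparse invertible models approximate our processes only slowly (Proposition 4.1), while unconstrained sparse models estimate them at a nearly parametric rate (Proposition 4.2).

The upper bound uses root reflection by Blaschke matrices, familiar from [15]. The lower bounds use sparse matrices whose kernels contain no nearly sparse vectors. These are due to Guruswami, Lee and Wigderson [7], building on Tanner codes [20] and Kashin's theorem [13]; see also [8]. We include a short proof of the version we need. All proofs are in the appendices.

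## 2 Identification and Stability of the VARMA

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For any array, $\|\cdot\|_0$ counts the nonzero entries and $\|\cdot\|_1$ sums their moduli. For a matrix function $A$, let $|\!|\!|A|\!|\!|=\max_{|z|=1}\|A(z)\|$ and $\|A\|_{L^2}^2=\int\|A(z)\|_F^2$. Integrals are over the unit circle with its uniform probability measure.

### 2.1 Identification Problem

Throughout, $\Pi$ is the filter of a stable, invertible VARMA process, so $\Pi$ and $\Pi^{-1}$ are analytic in a neighborhood of the closed unit disc. A *representation* is an element of
$$
\mathcal E_{p,q}=\{\beta=[\Phi_1:\cdots:\Phi_p:\Theta_1:\cdots:\Theta_q]\ :\ \Phi(z)=\Theta(z)\Pi(z)\}.
$$
Each row of $\beta$ is an *equation*. Every representation satisfies (1.1) with the true innovations. This distinguishes our setting from that of nonfundamental representations [15], where the shocks change.

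Since $\det\Phi=\det\Theta\det\Pi$, the two determinants have the same zeros in the closed disc. A representation is therefore stable if and only if it is invertible. We denote the set of stable representations by $\mathcal E^+_{p,q}$, and compare
$$
S=\min_{\mathcal E_{p,q}}\|\beta\|_0,\quad M=\min_{\mathcal E_{p,q}}\|\beta\|_1
\qquad\text{with}\qquad
S^+=\min_{\mathcal E^+_{p,q}}\|\beta\|_0,\quad M^+=\inf_{\mathcal E^+_{p,q}}\|\beta\|_1 .
$$

The *target* of [22] minimizes $\mathcal P(\beta)+\frac\alpha2\|\beta\|_F^2$ over $\mathcal E_{p,q}$, with ties at $\alpha=0$ broken by the Frobenius norm. The main choices of $\mathcal P$ are the $\ell_1$-norm and the hierarchical lag (HLag) penalty. The latter sums $\|(\Phi_{\ell,ij},\dots,\Phi_{p,ij})\|$ over $i,j,\ell$, and likewise for $\Theta$. It is at least $\|\beta\|_1$, with equality when only the first lag is used.

### 2.2 A Toy Example

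For $\mu>1$ and $v\in\mathbb R^3$, let
$$
\Phi_1=\mu\begin{pmatrix}1&1&0\\0&0&1\\0&0&0\end{pmatrix}-v\mathbf 1^\top,\qquad
\Theta_1=-\mu\begin{pmatrix}0&0&0\\1&0&0\\0&1&1\end{pmatrix}+v\mathbf 1^\top .
$$
Both matrices preserve $\mathbf 1^\perp$ and are nilpotent on it, and their sum has range $\mathbf 1^\perp$. The expansion $\Phi^{-1}\Theta=I+\sum_{\ell\ge1}\Phi_1^{\ell-1}(\Phi_1+\Theta_1)z^\ell$ shows that these pairs, as $v$ varies, form one full equivalence class. Moreover,
$$
\det\Phi(z)=\det\Theta(z)=1-(\mu-\mathbf 1^\top v)z,
$$
so the class has stable members. But $\|\beta\|_1=\sum_i(2|\mu-v_i|+4|v_i|)$ is minimized only at $v=0$. In the selected model, the recursion that recovers $a_t$ from the data has a mode growing like $\mu^t$.

Here stability can be restored at the cost of a constant factor. In high dimensions it cannot.

## 3 The Price of Stability

### 3.1 Upper Bounds

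The first result bounds the cost of stabilization by the total growth rate of the cancelled modes. Its proof is in Appendix A.

**Proposition 3.1 (Dimension-free stabilization).** *Let $\beta\in\mathcal E_{p,q}$ and $m=\max(p,q)$. Let $h=\sum_j\log(1/|z_j|)$, where the $z_j$ are the zeros of $\det\Theta$ in the unit disc, counted with multiplicity. Then $2h\le\|\beta\|_1$ and*
$$
M^+\le\|\beta\|_1\Big(1+\sqrt{m\min\{2h,d\}}\Big).
$$
*In particular, $M^+\le M+\sqrt m\,M^{3/2}$ and $M^+\le(1+\sqrt{md})M$. Also, $S^+\le4(p+q)S^2$.*

### 3.2 Lower Bounds

From here on, $\epsilon\in(0,1/2)$ is fixed. Positive constants $c,C$ depend only on $\epsilon$ and may change from line to line. The next proposition is our main result, and is proved in Appendix C.

**Proposition 3.2 (Sparse processes with only dense stable representations).** *For every $d\ge d_0(\epsilon)$ there is a $d$-dimensional process with the following properties.*

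*(a) Weak dependence. It has a stable VARMA(1,1) representation with $\|\Phi_1\|,\|\Theta_1\|\le\epsilon$, and $|\!|\!|\Pi-I|\!|\!|\le\epsilon$.*

*(b) Sparsity. It has a VARMA(1,1) representation $\beta^\circ$ with at most $C$ nonzero coefficients per equation. On the unit circle, $\Phi^\circ$, $\Theta^\circ$ and their inverses have norm at most $C$. In particular, $\|\beta^\circ\|_0$ and $\|\beta^\circ\|_1$ are $O(d)$.*

*(c) Density under stability. For all $p,q$, every $\beta\in\mathcal E^+_{p,q}$ has at least $(1-\epsilon)d$ equations that each involve at least $cd$ different series. Moreover,*
$$
\|\beta\|_1\ge d^{3/2-\epsilon}.
$$

*(d) Explosive targets. For all $p,q\ge1$ and $\alpha\in[0,1]$, the target under the $\ell_1$ or HLag penalty has a common zero of $\det\Phi$ and $\det\Theta$ of modulus less than $\epsilon$.*

Taking $d$ proportional to $x$ in Proposition 3.2 and comparing with Proposition 3.1 answers our question. For fixed $p,q\ge1$, as $x\to\infty$,
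$$
\sup\{S^+:S\le x\}\asymp x^2,\qquad \sup\{M^+:M\le x\}=x^{3/2+o(1)}. \tag{3.1}
$$
The suprema are over all stable, invertible $\mathrm{VARMA}(p,q)$ processes of all dimensions.

**Remark 3.1 (Mechanism).** The sparse representation cancels a factor $1-\mu z$ on a large subspace that contains no nearly sparse vector. If $P$ is the orthogonal projection onto this subspace, every representation of every order satisfies
$$
\Phi(1/\mu)-(1-\tau)\Theta(1/\mu)=\tau\,\Theta(1/\mu)P
$$
for a constant $\tau>0$. The left side inherits the sparsity of $\beta$, while each row on the right is zero or dense. Stability prevents the right side from vanishing, and Harnack's inequality prevents it from being small.

**Remark 3.2 (Canonical forms).** The count of series in (c) uses only $\Phi=\Theta\Pi$ and $\det\Theta(1/\mu)\neq0$. It therefore also holds with contemporaneous coefficients $\Phi(0)=\Theta(0)\ne I$, as in invertible echelon and scalar component forms.

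**Remark 3.3 (Estimated targets).** By (d) and continuity of zeros, any estimator converging to the target, for fixed $d\ge d_0$ and fixed orders, is neither stable nor invertible with probability tending to one. This does not contradict [22]. The forecast bound there uses residuals from a preliminary VAR, and does not invert the fitted $\Theta$.

### 3.3 A Sharp Threshold

The conflict cannot occur when all coefficients are small. The next result, also proved in Appendix C, locates the boundary.

**Proposition 3.3 (Threshold at two).**

*(a) If every equation of $\beta\in\mathcal E_{p,q}$ has $\ell_1$-norm less than $2$, then $\beta$ is stable.*

*(b) For every $q\ge1$ and $d\ge d_0(\epsilon,q)$, there is a stable, invertible VARMA(1,1) process with a VARMA(1,1) representation whose equations have $\ell_1$-norm at most $2+\epsilon$, while $\|\beta\|_1\ge d^{3/2-\epsilon}$ for all $p$ and all $\beta\in\mathcal E^+_{p,q}$.*

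The $\ell_1$ problem separates over equations. Hence, if any representation meets the condition in (a), the $\ell_1$ target with $\alpha=0$ meets it too, and $M^+=M$.

## 4 Consequences for Forecasting

An estimator only needs to approximate the process, so one might hope that a nearby model is both sparse and invertible. In this section $y_t$ is the process of Proposition 3.2, driven by independent $N(0,I)$ innovations. For a causal filter $\Pi'$ with $\Pi'(0)=I$, the excess one-step forecast risk per series is
$$
\mathcal R(\Pi')=\frac1d\,\mathbb E\|\Pi'(L)y_t-a_t\|^2 .
$$
An estimated filter is evaluated on an independent copy of the process. Both results below are proved in Appendix D.

**Proposition 4.1 (Sparse invertible models).** *Let $(\Phi',\Theta')$ be any invertible VARMA model, of any orders, with at most $s$ nonzero coefficients per equation, where $1\le s\le cd$. Then*
$$
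\mathcal R(\Theta'^{-1}\Phi')\ge c\,|\!|\!|\Theta'|\!|\!|^{-3}\,s^{-\epsilon}.
$$

For comparison, we fit sparse models with no stability constraint. Let $C_0$ be the constant in Proposition 3.2(b). Let $\mathcal S$ be the finite set of VARMA(1,1) pairs such that

- all coefficients lie in $(dT)^{-1}\mathbb Z$, with at most $C_0$ nonzero per equation;
- $\Phi$, $\Theta$ and their inverses have norm at most $2C_0$ on the unit circle.

Each pair defines a stationary Gaussian process with spectrum $F_\beta=(\Phi^{-1}\Theta)(\Phi^{-1}\Theta)^*$. Let $\hat\beta$ maximize the likelihood of $y_1,\dots,y_T$ over $\mathcal S$, and let $\hat\Pi$ be the optimal linear prediction error filter for $F_{\hat\beta}$. For a stable, invertible pair, this rule gives the usual VARMA forecast.

**Proposition 4.2 (Unconstrained sparse models).** *With probability tending to one as $T\to\infty$, uniformly in $d\ge d_0$,*
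$$
\mathcal R(\hat\Pi)\le C\,\frac{\log(dT)}T .
$$

**Remark 4.1 (Separation of rates).** Take $d=T^2$. The unconstrained fit has risk $O(\log T/T)$. Any invertible fit with at most $T$ coefficients per equation and bounded $|\!|\!|\Theta'|\!|\!|$ has risk of order at least $T^{-\epsilon}$, however it is computed. This includes every equally sparse VAR of any order, since then $\Theta'=I$. The bounds of [22] also deteriorate with the size of the moving average filter.

## 5 Conclusion

Leaving stability out of the identification problem does more than make it convex. It enlarges the class of sparse processes, by the amounts in (3.1). The cost is that the selected model may be explosive, and in the worst case no stable replacement of any order is sparse.

Our results have limits. The examples are worst cases with large constants, and we make no claim about how often they arise in applications. The estimator in Proposition 4.2 is an exhaustive search, used only as a benchmark. We have not determined the $o(1)$ term in (3.1), or whether the dependence on $|\!|\!|\Theta'|\!|\!|$ in Proposition 4.1 can be removed.

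## Appendix A: Proof of Proposition 3.1 (Upper Bounds)

Write $W(z)=[\Phi(z):\Theta(z)]=\sum_{\ell=0}^mW_\ell z^\ell$.

*The bound on $h$.* By Jensen's formula and Hadamard's inequality,
$$
h=\int\log|\det\Theta|\le\sum_i\log\Big(1+\sum_{\ell\ge1}\|e_i^\top\Theta_\ell\|_1\Big)\le\sum_{\ell\ge1}\|\Theta_\ell\|_1 .
$$
The same holds for $\Phi$, which has the same zeros in the disc. Adding gives $2h\le\|\beta\|_1$.

*Reflection.* Suppose first that $\det\Theta$ has no zero on the unit circle. By the matrix Fejér–Riesz theorem [9], there is a real matrix polynomial $\tilde\Theta$, nonsingular on the closed disc, with $\tilde\Theta^*\tilde\Theta=\Theta^*\Theta$ on the circle. Then $B=\Theta\tilde\Theta^{-1}=\sum_{j\ge0}B_jz^j$ is analytic on the closed disc and unitary on the circle. Jensen's formula gives $-\log|\det B_0|=h$.

Set $W'=B_0B^{-1}W=B_0\tilde\Theta[\Pi:I]$. This function is analytic on the closed disc, both of its blocks are nonsingular there, and $W'(0)=[I:I]$. On the circle $B^{-1}=\sum_jB_j^\top z^{-j}$, so
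$$
W'_\ell-W_\ell=\sum_{j\ge0}X_jW_{\ell+j},\qquad X_0=B_0B_0^\top-I,\qquad X_j=B_0B_j^\top\quad(j\ge1). \tag{A.1}
$$
No column increases in degree, so $W'$ defines an element of $\mathcal E_{p,q}^+$. Using $\sum_jB_j^\top B_j=I$ and $1-x\le-\log x$,
$$
\sum_j\|X_j\|_F^2=\operatorname{tr}(I-B_0B_0^\top)\le\min\{2h,d\}. \tag{A.2}
$$

*Rescaling.* We now use a change of density, a standard device in Banach space theory [12]. Choose $r_i>0$ at least as large as the $\ell_1$-norm of equation $i$, and put $D=\operatorname{diag}(\sqrt{r_i})$. Apply the reflection to $(D^{-1}\Phi D,D^{-1}\Theta D)$, which has the same $h$, and conjugate back. The result is a stable representation $\beta'$ of $\Pi$ with
$$
W'_\ell-W_\ell=\sum_jDX_jD^{-1}W_{\ell+j},
$$
where the new $X_j$ satisfy (A.2). For each $j$, Cauchy–Schwarz gives
$$
\sum_{\ell\ge1}\|DX_jD^{-1}W_{\ell+j}\|_1\le\sum_{i,i'}\sqrt{r_ir_{i'}}\,|X_{j,ii'}|\le\|X_j\|_F\sum_ir_i .
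$$
Only $j\le m-1$ contributes. Hence $\|\beta'-\beta\|_1\le\sqrt{m\min\{2h,d\}}\sum_ir_i$. Letting each $r_i$ decrease to the norm of equation $i$ proves the bound on $M^+$.

*Zeros on the circle.* Apply the argument to $W(Rz)$ and $\Pi(Rz)$ with $R>1$ close to one, and then replace $z$ by $z/R$. This last step preserves stability and does not increase the $\ell_1$-norm. Now let $R\downarrow1$.

*The bound on $S^+$.* At most $2S$ series index a row or column of a nonzero coefficient of a sparsest representation. The matrices $\Phi$, $\Theta$ and $\Pi$ are block diagonal, with an identity block for all other series. Stabilizing the nontrivial block uses at most $(p+q)(2S)^2$ coefficients. ∎

## Appendix B: Key Technical Ingredients

We use three published results. In the first two, $\gamma\in(0,1)$ is fixed and the probability tends to one as $D\to\infty$.

1. The kernel of a standard Gaussian $\lfloor\gamma D\rfloor\times D$ matrix satisfies $\|x\|_1\ge b\sqrt D\|x\|$ for all its elements $x$, where $b>0$ depends only on $\gamma$ (Kashin's theorem [13]).
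2. The singular values of such a matrix lie in $\sqrt D\,[1-\sqrt\gamma-o(1),\,1+\sqrt\gamma+o(1)]$ [4].
3. For all $D\ge3$ and $n$, some union of $D$ perfect matchings between two sets of $n$ vertices has all adjacency eigenvalues, apart from the two trivial ones $\pm D$, of modulus at most $2\sqrt{D-1}$ [17].

**Lemma B.1 (A sparse matrix with a spread kernel).** *Let $\delta\in(0,1/16]$. There are $c,C>0$, depending only on $\delta$, such that for all large $d$ there is a symmetric $d\times d$ matrix $G$ with at most $C$ nonzero entries per row, rank at most $\delta d$, and nonzero eigenvalues in $[3/5,7/5]$. With $Q$ the orthogonal projection onto its range,*
$$
\|x\|\le Cs^\delta\|Qx\|\qquad\text{if }\|x\|_0\le s\le cd, \tag{B.1}
$$
$$
\|x\|_1\ge cd^{1/2-\delta}\|x\|\qquad\text{if }Gx=0. \tag{B.2}
$$

*Proof.* **Local constraints.** Let $D$ be a large even integer. Split a Gaussian $\lfloor\delta D/4\rfloor\times D$ matrix into halves $[\Gamma_1:\Gamma_2]$. Fix a realization for which result 1 holds and all singular values of $\Gamma_1$ and $\Gamma_2$ lie in $\sqrt{D/2}\,[2/3,4/3]$. Put
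$$
\Gamma_{\rm L}=[10\Gamma_1:\Gamma_2],\qquad\Gamma_{\rm R}=[\Gamma_1:10\Gamma_2].
$$
Both kernels satisfy $\|u\|_1\ge b\sqrt D\|u\|$, after dividing $b$ by ten. With $\theta=1/(1+2\delta)$, Hölder's inequality gives $\|u\|_1^{2-\theta}\le\|u\|^{2-2\theta}\sum_j|u_j|^\theta$. So, on either kernel,
$$
\sum_j|u_j|^\theta\ge b^2D^{1-\theta/2}\|u\|^\theta\ge3\sqrt D\,\|u\|^\theta. \tag{B.3}
$$
The last step holds once $D$ is large, because $\theta<1$ and $b$ does not depend on $D$. Fix such a $D\ge9$.

**The matrix.** Suppose first that $d=nD$. Index the coordinates by the edges of the graph in result 3, with adjacency matrix $A$. For a vertex $v$, let $x_v\in\mathbb R^D$ list the entries of $x$ on the edges at $v$, in the order of the matchings.

Let $P_{\rm L}$ project each $x_v$, for $v$ on the left, orthogonally onto the row space of $\Gamma_{\rm L}$. Define $P_{\rm R}$ in the same way on the right, and set $G=P_{\rm L}+P_{\rm R}$. Each row of $G$ has at most $2D$ nonzero entries, and its rank is at most $\delta d/2$.

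A unit vector in the range of $P_{\rm L}$ has norm at most $1/5$ on the last $D/2$ matchings. A unit vector in the range of $P_{\rm R}$ has norm at most $1/5$ on the first $D/2$. Their inner product is thus at most $2/5$ in modulus. If $U$ concatenates orthonormal bases of the two ranges, then $G=UU^\top$ and $\|U^\top U-I\|\le2/5$. This gives the eigenvalue claim.

**Sparse vectors.** Write $x_v=u_v+w_v$, with $u_v$ in the local kernel and $w_v$ in the local row space. Put $f_v=\|x_v\|^\theta$ and $g_v=\|w_v\|^\theta$. An entry on an edge $vv'$ has modulus at most $\|x_{v'}\|$. By (B.3) and subadditivity of $t^\theta$,
$$
(Af)_v\ge\sum_j|x_{v,j}|^\theta\ge3\sqrt D(f_v-g_v)-Dg_v\ge3\sqrt Df_v-2Dg_v .
$$
Suppose $\|x\|_0\le s\le n/(8D)$. Then $f$ and $g$ have at most $2s$ nonzero entries. Separating the two trivial eigenvectors of $A$,
$$
\|Af\|\le2\sqrt D\|f\|+D\|f\|_1/\sqrt n\le\tfrac52\sqrt D\|f\| .
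$$
The last two displays imply $\|f\|\le4\sqrt D\|g\|$. Since $1/(2\theta)-1/2=\delta$, comparison of the $\ell_2$ and $\ell_{2\theta}$ norms gives
$$
\|x\|\le\|f\|^{1/\theta}\le C\|g\|^{1/\theta}\le C(2s)^\delta\Big(\sum_v\|w_v\|^2\Big)^{1/2}.
$$
The final sum equals $x^\top Gx\le\frac75\|Qx\|^2$, which proves (B.1). For general $d$, append an identity block of size less than $D$. All claims so far are preserved for large $d$.

**Kernel vectors.** Let $Gx=0$ and $s=\lfloor cd\rfloor$. Write $x=x'+x''$, where $x'$ holds the $s$ entries of largest modulus. Then $\|x''\|\le\|x\|_1/\sqrt s$ and $Qx'=-Qx''$. By (B.1), $\|x\|\le(1+Cs^\delta)\|x\|_1/\sqrt s$, which gives (B.2). ∎

The second ingredient is what makes our bounds independent of the lag orders.

**Lemma B.2 (Determinant bound).** *Let $\Theta$ be a $d\times d$ matrix polynomial with $\Theta(0)=I$ and $0<|\det\Theta(z)|\le\Lambda^d$ for $|z|<r$. If $\mu r>1$, then*
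$$
|\det\Theta(1/\mu)|\ge\Lambda^{-2d/(\mu r-1)}.
$$

*Proof.* The function $u=d\log\Lambda-\log|\det\Theta|$ is nonnegative and harmonic on $|z|<r$, and $u(0)=d\log\Lambda$. Harnack's inequality gives $u(1/\mu)\le\frac{\mu r+1}{\mu r-1}u(0)$. ∎

## Appendix C: Proofs of Propositions 3.2 and 3.3 (Lower Bounds)

### C.1 A Family of Processes

Take $G$ and $Q$ from Lemma B.1 with $\delta=\epsilon/8$. Let $P=I-Q$ and $k=\operatorname{rank}P\ge(1-\delta)d$. Let $\sigma=cd^{1/2-\delta}$ be the factor in (B.2), with $d$ large enough that $\sigma\ge1$.

Let $H$ be a polynomial in $G$ without constant term, and let $\mu>1$ and $\rho<1$ satisfy $\mu\|(I-H)Q\|\le\rho$. Then $HP=0$, $\|H\|\le2$, and $H$ is invertible on the range of $Q$. Put $\tau=\epsilon(1-\rho)/(4\mu)$ and
$$
\Theta^\circ(z)=I-\mu z(I-H),\qquad\Phi^\circ(z)=\Theta^\circ(z)-\mu\tau zH .
$$
On $\ker G$ both equal $(1-\mu z)I$, and this factor cancels in
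$$
\Pi(z)=\Theta^\circ(z)^{-1}\Phi^\circ(z)=I-\mu\tau z\,\{I-\mu z(I-H)Q\}^{-1}H .
$$
Hence $|\!|\!|\Pi-I|\!|\!|\le2\mu\tau/(1-\rho)\le\epsilon$. Multiplying $\Phi^\circ_1$ and $\Theta^\circ_1$ by $Q$ leaves $\Pi$ unchanged, and gives coefficients of norm at most $\rho+2\mu\tau<1$. So $\Pi$ is the filter of a stable, invertible VARMA(1,1) process. Finally,
$$
\Pi(1/\mu)=I-\tau Q=(1-\tau)I+\tau P. \tag{C.1}
$$

Now let $\beta$ be any representation of any orders. Put $Y=\Theta(1/\mu)$ and $\Lambda=1+\|\beta\|_1/d$. By (C.1),
$$
N:=\Phi(1/\mu)-(1-\tau)Y=\tau YP. \tag{C.2}
$$
The first expression shows that $\|N\|_1\le2d\Lambda$. The second shows that the rows of $N$ lie in $\ker G$. By (B.2), the Euclidean norms of the rows of
$$
Y(Q+\sigma P)=Y+(\sigma-1)N/\tau
$$
sum to at most $d\Lambda+2d\Lambda/\tau\le3d\Lambda/\tau$. The determinant of this matrix is $\sigma^k\det Y$. Hadamard's inequality and the arithmetic–geometric mean inequality give
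$$
\sigma^{1-\delta}\,|\det Y|^{1/d}\le3\Lambda/\tau. \tag{C.3}
$$
The same two inequalities give $|\det\Theta(z)|\le\Lambda^d$ on the closed unit disc. By Lemma B.2, if $\det\Theta$ has no zero in $|z|<r$, where $1/\mu<r\le1$, then
$$
\Lambda^{(\mu r+1)/(\mu r-1)}\ge\frac\tau3\,\sigma^{1-\delta}. \tag{C.4}
$$

### C.2 Proof of Proposition 3.2

Take $\mu=4/\epsilon$, $\rho=\epsilon/2$ and $H=I-(I-G)^j$, where $j$ is the least integer with $\mu(2/5)^j\le\rho$. These choices are admissible, and $\mu,\rho,j,\tau$ do not depend on $d$.

(a) This follows from Appendix C.1, since $\rho+2\mu\tau\le\epsilon$.

(b) A polynomial of fixed degree in $G$ has boundedly many nonzero entries per row. Let $|z|=1$. On $\ker G$, both $\Phi^\circ(z)$ and $\Theta^\circ(z)$ are scalars of modulus between $\mu-1$ and $\mu+1$. On its orthogonal complement, they are within $\epsilon$ of the identity.

(c) If $\beta$ is stable, then $Y$ is nonsingular, so $N$ has rank $k$ and at least $k$ nonzero rows. By (B.1), each has more than $cd$ nonzero entries. An off-diagonal entry $N_{ii'}$ can be nonzero only if series $i'$ appears in equation $i$. This proves the first claim.

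For the second, use (C.4) with $r=1$. Since
$$
\Big(\frac12-\delta\Big)(1-\delta)\frac{\mu-1}{\mu+1}\ge\frac12-\frac{3\delta}2-\frac1\mu\ge\frac{1-\epsilon}2,
$$
we get $\Lambda\ge cd^{(1-\epsilon)/2}$. Hence $\|\beta\|_1=d(\Lambda-1)\ge d^{3/2-\epsilon}$ for large $d$.

(d) Comparing the target $\beta$ with $\beta^\circ$ gives
$$
\|\beta\|_1\le\mathcal P(\beta)\le\|\beta^\circ\|_1+\tfrac12\|\beta^\circ\|_F^2\le Cd,
$$
uniformly in $p,q,\alpha$. So $\Lambda$ is bounded, and (C.4) fails for $r=2/\mu=\epsilon/2$ once $d$ is large. Thus $\det\Theta$, and with it $\det\Phi$, has a zero in $|z|<\epsilon/2$. ∎

### C.3 Proof of Proposition 3.3

(a) For $|z|\le1$, each row of $\frac12\{\Phi(z)+\Theta(z)\}-I$ has $\ell_1$-norm less than one. So $\Phi(z)+\Theta(z)=\Theta(z)\{\Pi(z)+I\}$ is nonsingular, and therefore so is $\Theta(z)$.

(b) Take $H=aG$, $\mu=1+a/2$ and $\rho=(1+a/2)(1-3a/5)<1$, with $0<a\le1/2$. The equations of $\beta^\circ$ have $\ell_1$-norm at most $2\mu(1+Ca)$. Fix $a$, depending only on $\epsilon$, so that this is at most $2+\epsilon$.

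If $\beta\in\mathcal E_{p,q}^+$, then $\det\Theta(z)$ is a product of at most $qd$ factors $1-\lambda z$ with $|\lambda|<1$. Hence $|\det Y|^{1/d}\ge(1-1/\mu)^q$. By (C.3),
$$
\Lambda\ge c\,(1-1/\mu)^q\,d^{(1-\epsilon)/2},
$$
which proves the claim for large $d$. ∎

## Appendix D: Proofs for Forecasting

Since $|\!|\!|\Pi-I|\!|\!|\le1/2$, we have
$$
d\,\mathcal R(\Pi')=\|(\Pi'-\Pi)\Pi^{-1}\|_{L^2}^2\asymp\|\Pi'-\Pi\|_{L^2}^2. \tag{D.1}
$$

### D.1 Proof of Proposition 4.1

Keep the choices of Appendix C.2, so that $\mu>8$ and $\delta<1/16$. Put $\Pi'=\Theta'^{-1}\Phi'$, $K=|\!|\!|\Theta'|\!|\!|$, $Y=\Theta'(1/\mu)$ and $\Delta=(\Pi'-\Pi)(1/\mu)$. The maximum principle gives $\|\Theta'(z)\|\le K$ on the disc, and in particular $K\ge1$.

By invertibility, $\Pi'-\Pi$ is analytic on the closed disc. Cauchy–Schwarz on its Taylor series and (D.1) give $\|\Delta\|_F^2\le Cd\,\mathcal R(\Pi')$. By (C.1),
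$$
N:=\Phi'(1/\mu)-(1-\tau)Y=\tau YP+Y\Delta,\qquad NQ=Y\Delta Q .
$$
Each row of $N$ has at most $s+1$ nonzero entries. Applying (B.1) row by row gives $\|N\|_F\le Cs^\delta K\|\Delta\|_F$, and hence
$$
\|YP\|_F^2\le Cs^{2\delta}K^2d\,\mathcal R(\Pi'). \tag{D.2}
$$

For a lower bound, use Lemma B.2 with $\Lambda=K$ and $r=1$. Then apply Hadamard's inequality to the columns of $Y$, in an orthonormal basis adapted to $P$ and $Q$:
$$
K^{-2d/(\mu-1)}\le|\det Y|\le\big(\|YP\|_F^2/k\big)^{k/2}K^{d-k}.
$$
Since $2\{2/(\mu-1)+\delta\}/(1-\delta)<1$, this gives $\|YP\|_F^2\ge k/K\ge d/(2K)$. Comparison with (D.2) and $2\delta\le\epsilon$ complete the proof. ∎

### D.2 Proof of Proposition 4.2

We follow the standard likelihood argument for a finite model list; see, for example, [2]. Let $F$, $\Sigma$ and $\pi$ be the true spectrum, the covariance matrix of $(y_1,\dots,y_T)$ and its density. A subscript $\beta$ denotes the same objects for $\beta\in\mathcal S$. All these spectra and covariance matrices have eigenvalues in a fixed compact subset of $(0,\infty)$. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma_\beta$, then
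$$
-\log\mathbb E\sqrt{\pi_\beta/\pi}=\frac12\sum_j\log\frac{1+\lambda_j}{2\sqrt{\lambda_j}}\asymp\|\Sigma_\beta-\Sigma\|_F^2. \tag{D.3}
$$

*Covariance error.* For large $T$, rounding $\beta^\circ$ gives some $\bar\beta\in\mathcal S$ with
$$
\|\Sigma_{\bar\beta}-\Sigma\|_F^2\le T\|F_{\bar\beta}-F\|_{L^2}^2\le C/T .
$$
By (D.3), $\mathbb E(\sqrt{\pi_{\bar\beta}/\pi}-1)^2\to0$. Thus $\pi_{\hat\beta}/\pi\ge1/2$ with probability tending to one. For each fixed $\beta$, Markov's inequality and (D.3) give
$$
\mathbb P(\pi_\beta/\pi\ge1/2)\le\sqrt2\exp(-c\|\Sigma_\beta-\Sigma\|_F^2).
$$
Since $\log|\mathcal S|\le Cd\log(dT)$, a union bound shows that $\|\Sigma_{\hat\beta}-\Sigma\|_F^2\le Cd\log(dT)$ with probability tending to one.

*Spectral error.* Let $E_\ell$ be the difference between the fitted and true autocovariances at lag $\ell$. Then
$$
\|\Sigma_{\hat\beta}-\Sigma\|_F^2=\sum_{|\ell|<T}(T-|\ell|)\|E_\ell\|_F^2 .
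$$
By a Neumann series, the functions $\Phi^{-1}\Theta$, for $\beta^\circ$ and all $\beta\in\mathcal S$, are uniformly bounded on a fixed annulus around the circle. So $\|E_\ell\|\le Ce^{-c|\ell|}$. Splitting the lags at $T/2$,
$$
\|F_{\hat\beta}-F\|_{L^2}^2=\sum_\ell\|E_\ell\|_F^2\le Cd\log(dT)/T+Cde^{-cT}.
$$

*Forecast error.* The filter $V=\hat\Pi-\Pi$ involves only positive lags. Prediction errors are orthogonal to the past under their own models, so $\int\operatorname{tr}(\Pi FV^*)=\int\operatorname{tr}(\hat\Pi F_{\hat\beta}V^*)=0$. Therefore
$$
c\|V\|_{L^2}^2\le\int\operatorname{tr}(VF_{\hat\beta}V^*)=\int\operatorname{tr}\{\Pi(F-F_{\hat\beta})V^*\}\le C\|F-F_{\hat\beta}\|_{L^2}\|V\|_{L^2}.
$$
Together with (D.1), this proves the result. ∎
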